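\documentclass[10pt]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label={\upshape(\alph*)},ref=\alph*}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\ergsup}{erg\,sup}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The curvature of the de Bruijn polytope]{The curvature of the de Bruijn polytope and the optimal period of a Gaussian step function}
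\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The frequencies of the words of length $n$ under the invariant measures of the shift on two symbols form a polytope, whose vertices are periodic orbits. The external angle at a vertex is the probability that the orbit is optimal for a step function of level $n$ with independent standard Gaussian values. We determine how these angles are distributed as $n\to\infty$. Every fixed periodic orbit keeps a positive angle, and the limits add up to $1-q$, where $q\approx 0.51$ is an explicit product. The remaining curvature lies on orbits with period of order $n^3$. On that part, the period divided by $(\log 2)^2n^3/(2\pi^2)$ has an exponential limit law, the ergodic supremum has $1$-stable fluctuations of order $n^{-3}$, and we find their joint limit law. The proof derives and solves a closed equation for the largest Birkhoff sum between two random words.
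\end{abstract}

\maketitle

\section{Introduction}

\subsection{Which periodic orbits are likely to be optimal?}

Ergodic optimization studies the invariant measures that maximize the integral of a function. Hunt and Ott \cite{HO} predicted that, over a chaotic system, a typical regular function is maximized by a periodic orbit, and usually by one of low period. Much is now known about the first prediction. Contreras \cite{Con} proved its topological version for Lipschitz functions over expanding maps. Bochi and Zhang \cite{BZ} proved a probabilistic version for very regular functions on the shift. Their regularity assumption was weakened by Ding, Li and Zhang \cite{DLZ}, and reduced to Lipschitz continuity by Hao, Koval and Li \cite{HKL}. For expanding circle maps, see Gao, Shen and Zhang \cite{GSZ}.

The method of \cite{BZ} replaces a function by a step function of level $n$. The problem then becomes a linear program on a polytope $R_n$, the circulation polytope of a de~Bruijn graph. This polytope has doubly exponentially many vertices, which are periodic orbits with periods between $1$ and $2^{n-1}$. In their last section Bochi and Zhang call for a better understanding of its geometry. They suspect that the vertices of low period are ``pointy'' and those of maximal period ``blunt'', and they leave open how to make this precise.

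The standard measure of the sharpness of a vertex is its external angle. The external angles add up to $1$ and form the Gauss curvature of the polytope. They are also the law of the optimal orbit when the function is chosen in a uniformly random direction. In this paper we find the limit of that law. About half of the curvature stays on orbits of bounded period. The other half escapes to periods of order $n^3$, where it has an exponential profile.

The closest earlier results concern complete graphs. Give the arcs of the complete graph on $N$ nodes independent exponential weights. Mathieu and Wilson \cite{MW} discovered that the cycle of minimum mean weight is short with positive probability and long with positive probability, and they found its law in the first case. Ding, Sun and Wilson \cite{DSW} proved that in the second case its length has order $(\log N)^3$, and they located its mean weight up to a relative error of order $(\log N)^{-3}$. Their theorem gives tightness and non-degeneracy, but does not identify limit laws. Our graph is a fixed one of degree two, and its nodes are not exchangeable.

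\subsection{Precise statements}

Let $\mathcal M$ be the set of shift-invariant probability measures on $\{0,1\}^{\mathbb N}$, and let
$$
R_n\coloneqq\big\{(\mu[\omega])_{\omega\in\{0,1\}^n}\ ;\ \mu\in\mathcal M\big\}\subset\R^{2^n}.
$$
The \emph{de~Bruijn graph} $G_n$ has the binary words of length $n-1$ as nodes. Each word of length $n$ is an arc, which leads from its prefix to its suffix. The set $R_n$ is a polytope, and its vertices are in bijection with the cycles of $G_n$; each vertex comes from a unique invariant measure, which is periodic \cite[\S3]{BZ} (see also \cite{Zie}). Its period $\per\mu$ is the length of the cycle.

We identify $\R^{2^n}$ with the step functions of level $n$, that is, with the weights on the arcs of $G_n$. Then $\ergsup f\coloneqq\max_{\mu\in\mathcal M}\int f\dd\mu$ is the largest mean weight of a cycle. The \emph{external angle} $\alpha_n(\mu)$ of a vertex $\mu$ is the proportion of the Euclidean unit sphere formed by the functions that $\mu$ maximizes. Throughout the paper,
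\begin{center}
\emph{$f$ is a step function of level $n$ whose $2^n$ values are independent standard Gaussians,}
\end{center}
and $\mu_f$ is its almost surely unique maximizing measure. Thus $\alpha_n(\mu)=\P(\mu_f=\mu)$.

Let $\Phi$ and $p$ be the standard Gaussian distribution function and density. Put
$$
\beta\coloneqq\sqrt{2\log2},\qquad L\coloneqq\frac{(\log 2)^2}{2\pi^2}\,n^3,\qquad q\coloneqq\prod_{\nu}\Phi\big(\beta\sqrt{\per\nu}\,\big)\approx0.51,
$$
where $\nu$ runs over all periodic measures.

\begin{theorem}\label{t.curvature}
The external angles of $R_n$ behave as follows when $n\to\infty$.
\begin{enumerate}
\item For every periodic measure $\mu$, of period $k$ say,
$$
\alpha_n(\mu)\to\alpha(\mu)\coloneqq\int_\beta^\infty\sqrt k\,p(s\sqrt k)\prod_{\nu\ne\mu}\Phi\big(s\sqrt{\per\nu}\,\big)\dd s>0 .
$$
Moreover $\sum_\mu\alpha(\mu)=1-q$.
\item For every $t>0$,
$$
\sum_{\per\mu>tL}\alpha_n(\mu)\to q\,e^{-t}.
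$$
\end{enumerate}
\end{theorem}

The two parts together account for all the curvature. Part (a) is the counterpart of the result of \cite{MW}. The difficult part is (b), which we deduce from a joint limit law for the period and the ergodic supremum. For $y\in\R$ let
\begin{equation}\label{e.b}
b_n(y)\coloneqq\beta-\frac{2\pi^2}{\beta^3n^2}+\frac{y}{\beta L},
\end{equation}
and define a random variable $Y_n$ by $\ergsup f=b_n(Y_n)$.

\begin{theorem}\label{t.law}
We have $\P(\ergsup f<\beta)\to q$. There is a constant $\kappa$ such that, conditionally on this event, $(Y_n-\kappa,\ \per\mu_f/L)$ converges in law to the pair $(Y,T)$ determined by
\begin{equation}\label{e.law}
\E\big[e^{-\theta Y};\,T>t\big]=(\theta+t)^\theta\,e^{-t}\qquad(\theta>0,\ t\ge0).
\end{equation}
\end{theorem}

So $T$ is exponential with mean $1$, and $\E e^{-\theta Y}=\theta^\theta$, which is the totally skewed $1$-stable law of Landau. The two variables are not independent.

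\begin{remark}
As $k=\per\mu\to\infty$, the integral defining $\alpha(\mu)$ concentrates at $s=\beta$, so $\alpha(\mu)\sim q\,(1-\Phi(\beta\sqrt k))$. There are about $2^k/k$ orbits of period $k$, and hence
$$
\sum_{\per\mu=k}\alpha(\mu)\sim\frac{q}{2\sqrt{\pi\log2}}\;k^{-3/2}.
$$
This is much slower than the exponential decay predicted in \cite{HO} for smooth families. There is no conflict, since our functions have no common modulus of continuity.
\end{remark}

\subsection{Main ideas of the proof of Theorem~\ref{t.law} and organization of the paper}

Subtract $b_n(y)$ from $f$, and call the sum of the resulting weights along a walk its gain. A cycle of zero gain is optimal when no other cycle has positive gain. The partial sums along a long optimal cycle fill a strip of width $\beta n/2+O(1)$, and the only detours that threaten it leave near the top of the strip and return near the bottom. We show that the probability that none of them succeeds is governed by one unknown function $\Psi$ of one variable. The same function gives the law of the best gain between two random nodes. Applying the analysis to the best path between those nodes, we obtain a closed linear equation for $\Psi$, which we solve.

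Several ingredients have precedents. Confining the partial sums to a strip is central in \cite{MW,DSW}. The corrections of order $n^{-2}$ and $n^{-3}$ in \eqref{e.b} are those of the Brunet--Derrida theory of noisy fronts \cite{BD,BDMM}, where cubic time scales and $1$-stable laws also occur \cite{BBS,CQR}. Describing the neighborhood of an optimal solution by a recursive distributional equation is a method surveyed in \cite{AB}.

Section~\ref{s.gains} contains first moment estimates. In Section~\ref{s.sources} we use the word structure of $G_n$ to show that nearby nodes behave like independent ones, and we construct $\Psi$. Section~\ref{s.walls} is about Gaussian random walks. In Section~\ref{s.plant} we compute the probability that a given walk is optimal. The theorems are proved in Section~\ref{s.proof}, and Section~\ref{s.questions} lists some questions.

\section{Gains along the de Bruijn graph}\label{s.gains}

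\subsection{Notation}

A walk of length $k$ in $G_n$ is a word of length $n-1+k$. There are $2^k$ such walks from a given node, $2^k$ closed ones with a marked initial node, and $2^{k-n+1}$ between two given nodes if $k\ge n-1$. A \emph{trail} is a walk without repeated arcs, and a \emph{path} is one without repeated nodes. Reading words backwards reverses all arcs, so each statement about walks leaving a node has a mirror image for walks entering a node.

Fix $y_0\in\R$ and let $y\ge y_0$. Put
$$
b\coloneqq b_n(y),\qquad H\coloneqq\frac{\beta n}2,\qquad \epsilon\coloneqq\log2-\frac{b^2}2 .
$$
Then
\begin{equation}\label{e.scales}
e^{bH}\sim e^{\beta H}=2^n,\qquad L=\frac{\beta H^3}{\pi^2},\qquad \epsilon=\frac{\pi^2}{2H^2}-\frac yL+O(n^{-4}).
\end{equation}
The estimates of this section hold for large $n$, uniformly for $y$ in a bounded set. Their constants may depend on $y_0$ but not on $y$.

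The \emph{gain} of an arc $e$ is $f(e)-b$, and the gain of a walk is the sum over its arcs. Thus $Y_n\le y$ if and only if no cycle has positive gain. The \emph{profile} of a walk, started at $x_0\in\R$, is the sequence $x=(x_0,\dots,x_k)$ in which $x_0-x_i$ is the gain of the first $i$ arcs. We call $x_i$ the \emph{depth}, so that gaining means rising. The profile of a given trail has density
\begin{equation}\label{e.tilt}
2^{-k}\,e^{\epsilon k}\,e^{-b(x_0-x_k)}\prod_{i=1}^kp(x_i-x_{i-1}).
\end{equation}
This reduces first moments to questions about the standard Gaussian random walk.

\subsection{A moving window}

Let $H'\coloneqq H+(y_0-2)/\beta-2c$, where $c$ is a large absolute constant. Put $\omega\coloneqq\pi/(H'+2c)$ and $h(\xi)\coloneqq\omega^{-1}\sin\omega(\xi+c)$. By \eqref{e.scales},
\begin{equation}\label{e.omega}
\epsilon\le\omega^2/2-(y-y_0+1)/L .
\end{equation}
We follow a profile with a \emph{window}. This is an interval of length $H'$ that contains $x_0$, and that moves at step $i$ by the least distance $O_i\ge0$ needed to contain $x_i$. Let $\xi_i\in[0,H']$ be the position of $x_i$ in the window.

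\begin{lemma}\label{l.window}
If $c$ is large enough, the Gaussian walk satisfies
$$
\E\big[e^{-O_1/2}h(\xi_1)\big]\le e^{-\omega^2/2}h(\xi_0)-\mathbf 1_{\{0,H'\}}(\xi_0).
$$
\end{lemma}

\begin{proof}
Let $X$ be the first step, so that $\E h(\xi_0+X)=e^{-\omega^2/2}h(\xi_0)$. The function $h$ is $1$-Lipschitz and $h(0)=h(H')\ge c/2$. Therefore
$$
h(\xi_0+X)-e^{-O_1/2}h(\xi_1)\ge\tfrac c2(1-e^{-O_1/2})-O_1 .
$$
Gaussian tails give $\P(O_1>s+1)\le e^{-1/2}\P(O_1>s)$ for $s\ge0$. Hence $\E O_1\le C\,\E(1-e^{-O_1/2})$ with an absolute constant $C$. For large $c$ the right side above has expectation at least $\frac c4\E(1-e^{-O_1/2})$, which is at least $1$ when $\xi_0$ is an endpoint.
\end{proof}

The \emph{excess} of a profile is
$$
U(x)\coloneqq\max\sum_r\big(x_{i_r}-x_{j_r}-H'\big),
$$
where the maximum is over all families $i_1<j_1\le i_2<j_2\le\cdots$, including the empty one. This is a truncated variation in the sense of \cite{LM}. For a constant $A\ge|H-H'|$, we say that $x$ is \emph{$A$-tame} if it stays in $[-A,H+A]$ and $U(x)\le A$. Put
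$$
r_k\coloneqq\min(k,H^2)^{-3/2}\,e^{-(y-y_0+1)k/L},
$$
and note that $\sum_kr_k\le C$.

\begin{lemma}\label{l.kernel}
Let $q_k(x_0,\cdot)$ be the density of the position at time $k$ of the Gaussian walk, on the event that it is $A$-tame. With $\delta(x)\coloneqq1+\dist(x,\{-A,H+A\})$,
$$
e^{\epsilon k}q_k(x_0,x_k)\le C_A\,\delta(x_0)\,\delta(x_k)\,r_k .
$$
\end{lemma}

\begin{proof}
A Gaussian walk started at $s\ge0$ stays nonnegative for $m$ steps with probability at most $C(1+s)/\sqrt m$ \cite[\S5.1]{LL}. Apply this to the first third of the steps and, backwards, to the last third. Bound the density of the middle third by $C/\sqrt k$. This gives $q_k\le C\delta(x_0)\delta(x_k)k^{-3/2}$, which by \eqref{e.omega} suffices for $k\le H^2$.

For $k>H^2$, start the window inside the strip $[-A,H+A]$. It then stays inside, so $\delta(x_i)$ and $h(\xi_i)$ are comparable. Split the rises of the window into maximal runs not interrupted by a descent. Suppose that a run follows a descent. From that descent to the end of the run, the walk gains $H'$ plus the total rise of the run. So these runs add up to at most $U\le A$. A run that follows no descent is at most $H+2A-H'$, and so is the net displacement of the window. Hence $\sum O_i\le C_A$ for tame profiles. Iterating Lemma~\ref{l.window} gives
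$$
\E\big[\delta(x_j);\ (x_0,\dots,x_j)\text{ is $A$-tame}\big]\le C_A\,\delta(x_0)\,e^{-\omega^2j/2}.
$$
Use this with $j=k-\lfloor H^2\rfloor$, and the first bound for the remaining steps.
\end{proof}

Let $\cT_A$ be the event that every trail of $G_n$ has excess at most $A$ when $y=y_0$. On $\cT_A$ the same is true for all $y\ge y_0$, and no trail gains more than $H'+A$.

\begin{lemma}\label{l.tame}
$\P(\cT_A)\ge1-C/A$.
\end{lemma}

\begin{proof}
Call a trail a \emph{climb} if it starts at its deepest point, ends at its shallowest point, gains more than $H'$, and has no segment that loses more than $H'$. Take an optimal family in the definition of $U$, with all terms positive. Its segments are climbs, since otherwise we could improve the sum by trimming or splitting one of them. So the excess of every trail is at most
$$
\Xi\coloneqq\sum_{\text{climbs in }G_n}(\text{gain}-H').
$$
Follow a climb with the window that starts as $[x_0-H',x_0]$. This window only rises, by $\text{gain}-H'$ in total, and the last $\xi_k$ is an endpoint. By \eqref{e.tilt}, \eqref{e.omega}, and the bounds $b>1$ and $2^ne^{-bH'}\le C$,
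$$
\E\,\Xi\le C\sum_ke^{\omega^2k/2}\,\E\big[e^{-(O_1+\dots+O_k)/2};\ \xi_k\in\{0,H'\}\big].
$$
By Lemma~\ref{l.window} and telescoping, the last sum is at most $h(0)\le c$. Apply Markov's inequality.
\end{proof}

\subsection{First moments}

\begin{lemma}\label{l.first}
Let $I$ and $J$ be any nodes.
\begin{enumerate}
\item\label{i.node} For $s\ge0$, the probability that $\cT_A$ holds and some trail starting at $I$, or ending at $J$, gains more than $s$ is at most $C_Ae^{-\beta s/2}$.
\item\label{i.cycle} On $\cT_A$, every cycle of nonnegative gain is $A$-tame when started from a suitable node at depth $H+A$. The expected number of cycles of length $k$, with a marked node, that are tame in this way is at most $C_Ar_k$.
\item\label{i.path} For $k\ge n$, consider the trails of length $k$ from $I$ to $J$ whose profile started at $x_0$ is $A$-tame and ends at depth at most $H-z$. Their expected number is at most $C_A\,r_k\,e^{-3\beta(x_0+z)/4}$.
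\item\label{i.short} The probability that some trail from $I$ to $J$, with length between $n-2\sqrt n$ and $2n$, gains at least $-H-A$ is exponentially small in $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Start the profile at $s-A$ and stop it when its depth first becomes less than $-A$. On $\cT_A$ it is $A$-tame until the last step. By \eqref{e.tilt} and Lemma~\ref{l.kernel}, the expected number of such trails is at most $C_A(1+s)e^{-bs}(1+\sum r_k)$.

(b) Choose the initial node so that all partial gains are nonnegative. They are at most $H'+A$. The expected number is at most $C_Ar_k\int_0^\infty(1+s)e^{-bs}\dd s$.

(c) Denote the final depth by $H-u$. The expected number is at most
$$
C_A\,r_k\,2^{-n}e^{bH}\,(1+A+x_0)\,e^{-bx_0}\int_{\max(z,-A)}^\infty(1+A+u)\,e^{-bu}\dd u .
$$

(d) There are at most $2^{k-n+2\sqrt n}$ such trails of length $k$. Distinguish whether the gain exceeds $-H/2$. By \eqref{e.tilt}, each trail qualifies with probability at most $C_A2^{-k}(2^{n/2}+2^ne^{-H^2/(16n)})$.
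\end{proof}

\begin{corollary}\label{c.tame}
Given $z$ and $\eta>0$, there is $A$ with the following property. For any nodes $I,J$, with probability at least $1-\eta$, every path from $I$ to $J$ that gains at least $-H-z$ is $A$-tame when started at depth $0$.
\end{corollary}

\begin{proof}
Lemma~\ref{l.tame} bounds the excess. Lemma~\ref{l.first}(\ref{i.node}), with $s$ large, confines the profile to $[-s,H+z+s]$.
\end{proof}

\section{Sources and sinks}\label{s.sources}

In this section $y$ is fixed. For nodes $I,J$ let
$$
D(I,J)\coloneqq H+\sup\{\text{gain of a walk from $I$ to $J$}\}.
$$
If some cycle has positive gain then $D\equiv+\infty$. Otherwise the supremum is attained by a path.

\subsection{Moving a source}

A \emph{configuration} is a finite list of nodes $I_i$, called \emph{sources}, and $J_j$, called \emph{sinks}. Let $\ell\coloneqq\lfloor\sqrt n\rfloor$. The \emph{marker} of a source is its suffix of length $\ell$, and the marker of a sink is its prefix of length $\ell$. \emph{Long markers} are defined in the same way, with length $2\ell$. The configuration is \emph{separated} if each marker occurs exactly once as a subword in the whole list. Separated sources can be close to each other: the two successors of a random node are separated with probability $1-o(1)$.

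\begin{lemma}\label{l.move}
Fix $z$ and the numbers of sources and sinks. Uniformly over separated configurations, the array
$$
\big(\max\{D(I_i,J_j),-z\}\big)_{i,j}
$$
has the following properties.
\begin{enumerate}
\item With probability $1-o(1)$ it does not change when the weights of the arcs that enter a source or leave a sink are resampled.
\item Its law is within $o(1)$, in total variation, of its law for independent uniformly distributed sources and sinks.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: relevant walks are typical words.} Call a walk \emph{relevant} if it is a cycle of positive gain, or a path from a source to a sink that gains at least $-H-z$. The relevant walks and their gains determine the array. A walk from a source to a sink has length at least $n-\ell$, because the sink does not contain the marker of the source. By Lemma~\ref{l.first} and Corollary~\ref{c.tame}, outside an event of arbitrarily small probability, all relevant walks are $A$-tame and have length at most $n^4$, and the relevant paths have length at least $2n$.

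The expected number of relevant $A$-tame walks of these lengths is bounded. The probability that a given path or cycle is one of them depends only on its length. This gives the following principle.
\begin{itemize}
\item[$(*)$] Suppose that, uniformly over these lengths, all but a proportion $o(1)$ of the closed walks, and of the walks from each source to each sink, have some property with conditional probability $1-o(1)$ given their own weights. Then with probability $1-o(1)$ all relevant walks have the property.
\end{itemize}

Write a walk from a source to a sink as $I_iuJ_j$, with $|u|\ge n$. Consider an occurrence of a long marker in this word, other than the suffix of $I_i$ and the prefix of $J_j$. It uses at least $\ell$ symbols of $u$, since otherwise some marker would occur twice in the list. So it exists for a proportion $O(n^42^{-\ell})$ of the words $u$. A long marker has no period up to $\ell$, so the same bound holds for its occurrences in closed walks. By $(*)$, with probability $1-o(1)$ no relevant walk has such an occurrence. In particular no relevant walk enters a source or leaves a sink. Applying this before and after resampling proves (a).

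\emph{Step 2: an exchange of weights.} Adding a uniformly random node to a separated configuration keeps it separated with probability $1-o(1)$. We can therefore replace the nodes one at a time. By the mirror symmetry, it is enough to show that interchanging two sources $I,I'$ of a separated configuration changes the law of the array by $o(1)$. The point is that the walks $Iu$ and $I'u$ reach the same node after $n-1$ steps.

For $1\le|u|\le n-1$ let $e(u)$ and $e'(u)$ be the last arcs of the walks $Iu$ and $I'u$. By separation, the arcs with $|u|\le2\ell$ are all distinct. Call them \emph{initial}. Call a word $v$ of length $2\ell$ \emph{good} if the last $\ell$ arcs of $Iv$, or those of $I'v$, gain at least $-\ell/4$ in total. Since $b>1$, a given word is good with probability at most $2e^{-\ell/4}$.

Let $\cU$ consist of the words $u$ with $1\le|u|\le2\ell$, and of those with $2\ell<|u|\le n-1$ that begin with a good word. A word $u$ of the second kind is \emph{free} if $\{e(u),e'(u)\}$ is disjoint from $\{e(\tilde u),e'(\tilde u)\}$ for every other $\tilde u\in\cU$. Exchange the weights of $e(u)$ and $e'(u)$ for all words of the first kind and all free words. This does not alter the set of good words, and for each value of that set it is a fixed permutation of the coordinates. Hence it is a measure-preserving involution.

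\emph{Step 3: the effect on relevant walks.} Call a word \emph{special} if it is good or is the long marker of $I$ or $I'$. We claim that with probability $1-o(1)$:
\begin{itemize}
\item relevant cycles, and relevant paths from the other sources, contain no special word;
\item if $IuJ_j$ or $I'uJ_j$ is relevant, then the prefix $v$ of $u$ of length $2\ell$ is good, and in both of these words the only occurrences of special words are this prefix and the long marker just before it.
\end{itemize}
Long markers were treated in Step 1. A walk with no extra long marker uses no initial arcs, except for its first $2\ell$ arcs if it starts at $I$ or $I'$. In the first case, each of its subwords is thus good with conditional probability at most $2e^{-\ell/4}$, and $(*)$ applies. In the second case, for all but a proportion $O(n^42^{-\ell})$ of the words $u$, the first half of $v$ occurs only once in $IuJ_j$ and only once in $I'uJ_j$. The goodness of each other subword then depends on arcs outside the path, and $(*)$ applies again. Finally, use Lemma~\ref{l.kernel} after the first $2\ell$ steps. It shows that the expected number of tame relevant paths whose arcs $\ell+1,\dots,2\ell$ gain less than $-\ell/4$ is $O(ne^{-\ell/32})$. This proves the claim.

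For $\tilde u\in\cU$, each of the arcs $e(\tilde u)$ and $e'(\tilde u)$ contains either a long marker just before its last $|\tilde u|$ symbols, or a good word at the start of those symbols. So the walks in the first case are not affected by the exchange. In the second case, the $m$-th arc of $IuJ_j$ or $I'uJ_j$ can equal $e(\tilde u)$ or $e'(\tilde u)$ only if $\tilde u$ is the prefix of $u$ of length $m$. Therefore the two walks exchange the weights of their first $n-1$ arcs, and their remaining arcs, which they share, are untouched.

It follows that, with probability $1-o(1)$, the new array with $I$ and $I'$ interchanged is entrywise at least the old array. The same argument applied to the new weights gives the reverse inequality.
\end{proof}

\subsection{Reduction to one function}

Let $X$ be Gaussian with mean $-\beta$ and variance $1$. Then $2\E e^{\beta X}=1$ and $\E Xe^{\beta X}=0$. This is the boundary case of the smoothing transform, and we use two known facts about it. The first is due to Durrett and Liggett \cite{DL}. The second, in this generality, is due to Alsmeyer, Biggins and Meiners \cite{ABM}.
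\begin{itemize}
\item[(S1)] There is a random variable $Z>0$ that has the law of $e^{\beta X_1}Z_1+e^{\beta X_2}Z_2$, where $X_1,X_2,Z_1,Z_2$ are independent copies of $X$ and $Z$, and such that $1-\E e^{-\theta Z}\sim\theta\log(1/\theta)$ as $\theta\to0$.
\item[(S2)] Every nondecreasing $G\colon\R\to[0,1]$ satisfying $G(x)=(\E G(x-X))^2$ has the form $G(x)=\E\exp(-Se^{-\beta x}Z)$ for a constant $S\in[0,\infty]$.
\end{itemize}
By (S1), $\E Z^s<\infty$ for $0<s<1$. For a finite list $\bx=(x_i)$ put $Z(\bx)\coloneqq\sum e^{-\beta x_i}Z_i$, with independent copies $Z_i$. A prime on a random variable denotes an independent copy.

We say that a sequence of values of $n$ is \emph{settled at $y$}, with \emph{limit} $\Psi$, if
\begin{equation}\label{e.Psi}
\Psi(m)=\int_{[0,\infty)}e^{-m\chi}\,\tau(\mathrm d\chi)
\end{equation}
for a finite measure $\tau$, if $\P(Y_n\le y)\to\Psi(0)$, and if for independent uniform sources and sinks
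\begin{equation}\label{e.settled}
\P\big(D(I_i,J_j)\le x_i+x'_j\ \text{ for all }i,j\big)\to\E\,\Psi\big(Z(\bx)Z'(\bx')\big)
\end{equation}
for all finite lists $\bx,\bx'$. By monotonicity, and continuity of the limit, the convergence is then locally uniform in $(\bx,\bx')$.

\begin{proposition}\label{p.settled}
Every sequence of values of $n$ has a subsequence that is settled at $y$.
\end{proposition}

\begin{proof}
Take infinitely many independent uniform sources and sinks. Pass to a subsequence along which $\P(Y_n\le y)$ converges and the array $D(I_i,J_j)$ converges in law to an array $(D_{ij})$ with values in $[-\infty,\infty]$. Its rows are exchangeable, and so are its columns. Let $P(\bx,\bx')\coloneqq\P(D_{ij}\le x_i+x'_j\text{ for all }i,j)$.

For $I\ne J$, the value $D(I,J)$ is the maximum, over the two arcs leaving $I$, of the gain of the arc plus the value of $D(\cdot,J)$ at its end. Apply Lemma~\ref{l.move} with the two successors of a source in place of that source. It shows that the law of the limit array is unchanged if a row is replaced by $\max(X_1+D_{i_1\cdot},X_2+D_{i_2\cdot})$, where $i_1,i_2$ are two unused rows and $X_1,X_2$ are independent of the array.

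Fix $\bx'$. By de~Finetti's theorem the variables $\max_j(D_{ij}-x'_j)$ are conditionally independent, with a common random distribution function $G$. Put $\hat G(x)\coloneqq(\E_XG(x-X))^2$. Replacing none, one or both of two rows gives
$$
\E\,G(x)^2=\E\,G(x)\hat G(x)=\E\,\hat G(x)^2 .
$$
So $G=\hat G$ almost surely. By (S2), and by the mirror argument, there are random variables $S(\bx')$ and $S'(\bx)$ in $[0,\infty]$, independent of the copies of $Z$, such that
$$
P(\bx,\bx')=\E\exp\big(-S(\bx')Z(\bx)\big)=\E\exp\big(-S'(\bx)Z'(\bx')\big).
$$
Let $\bx^k$ consist of $k$ entries equal to $\beta^{-1}\log(k\log k)$. By (S1), $Z(\bx^k)\to1$ in probability. Along a subsequence, $S'(\bx^k)$ converges in law to some $\chi\in[0,\infty]$. For $m=e^{-\beta s}$ we get
$$
\E e^{-mS(\bx')}=\lim P(\bx^k+s,\bx')=\lim P(\bx^k,\bx'+s)=\E\exp\big(-m\chi Z'(\bx')\big).
$$
Let $\tau$ be the law of $\chi$ restricted to $[0,\infty)$, and substitute $m=Z(\bx)$. This shows that $P$ is the right side of \eqref{e.settled}. It is continuous, so \eqref{e.settled} holds.

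Finally, $\Psi(0)=\P(D_{11}<\infty)$. By Corollary~\ref{c.tame} and Lemma~\ref{l.first}(\ref{i.path},\ref{i.short}), $\limsup_n\P(z<D(I_1,J_1)<\infty)\to0$ as $z\to\infty$. Hence $\Psi(0)=\lim\P(Y_n\le y)$.
\end{proof}

\section{Random walks between two soft walls}\label{s.walls}

\subsection{One wall}

Let $V\coloneqq e^{\beta X}Z$, so that $Z$ has the law of $V+V'$. Define
$$
w(x)\coloneqq\E\exp(-e^{-\beta x}V),\qquad g(x)\coloneqq e^{\beta x}\frac{\mathrm dw}{\mathrm dx}=\beta\,\E\big[V\exp(-e^{-\beta x}V)\big].
$$
Both functions are positive and increasing. By (S1),
\begin{equation}\label{e.w}
w(x)=\E\,w(x-X)^2,\qquad w(x)g(x)=\tfrac\beta2\,\E\big[Z\exp(-e^{-\beta x}Z)\big].
\end{equation}
Differentiating the first identity gives $g=p*(wg)$.

\begin{lemma}\label{l.wall}
We have $w(x),g(x)\le Ce^{\beta x}$ for all $x$. There are constants $c_0$ and $c_1>0$ such that, for $x\ge0$,
$$
1-w(x)\le C(1+x)e^{-\beta x},\qquad g(x)=c_1(x+c_0)+O(e^{-\beta x/2}).
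$$
\end{lemma}

\begin{proof}
The bound on $1-w$ follows from (S1). Since $ve^{-\theta v}\le(1-e^{-\theta v})/\theta$, we have $g\le\beta e^{\beta x}(1-w)\le C\min(e^{\beta x},1+|x|)$. Choose $x_*$ such that $w(x_*)\E e^{-\beta X}<1$. By \eqref{e.w},
$$
w(x)\le w(x_*)\,\E w(x-X)+\E e^{\beta(x-X-x_*)},
$$
and iteration gives $w\le Ce^{\beta x}$.

Put $r\coloneqq(1-w)g$, and let a hat denote the two-sided Laplace transform. For $0<\Re\zeta<\beta$, the equation $g=p*g-p*r$ gives
$$
\hat g(\zeta)=\hat r(\zeta)\,e^{\zeta^2/2}\big/\big(e^{\zeta^2/2}-1\big).
$$
The right side is meromorphic for $|\Re\zeta|<\beta$ and decays rapidly on vertical lines. As $\beta<\sqrt{2\pi}$, its only pole there is a double pole at $0$. Moving the inversion contour to $\Re\zeta=-\beta/2$ gives the expansion, with $c_1=2\int r$.
\end{proof}

The bound $w\le Ce^{\beta x}$ shows that $\E Z^s$ is finite for $-1<s<0$ as well.

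\subsection{Two walls}

For large $R$ put $W(x)\coloneqq w(x)w(R-x)$ and
$$
s_k(x_0,x_k)\coloneqq\int\prod_{i=1}^{k-1}W(x_i)\prod_{i=1}^kp(x_i-x_{i-1})\dd x_1\cdots\mathrm dx_{k-1}.
$$

\begin{lemma}\label{l.spectral}
There is $\lambda=\lambda(R)$ with $\log\lambda=-\frac{\pi^2}{2(R+2c_0)^2}+o(R^{-3})$ such that the following hold.
\begin{enumerate}
\item If $R\to\infty$, $k$ is of order $R^3$, and $u,u'$ are fixed, then
$$
\int W(x)s_k(x,x)\dd x\sim\lambda^k,\qquad s_k(u,R-u')\sim\frac{2\pi^2}{c_1^2R^3}\,g(u)g(u')\,\lambda^k .
$$
\item For all $k,x,x'$, with $\delta(x)\coloneqq1+\min(x,R-x)_+$,
$$
s_k(x,x')\le C\,\delta(x)\delta(x')\min(k,R^2)^{-3/2}\lambda^k .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $K\phi\coloneqq\sqrt W\,\big(p*(\sqrt W\phi)\big)$ on $L^2(\R)$ is self-adjoint and nonnegative, with trace $O(R)$. The kernel of $K^k$ is $\sqrt{W(x)W(x')}\,s_k(x,x')$. Let $\lambda\ge\lambda_2$ be the two largest eigenvalues.

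We first show that $\liminf R^2(1-\lambda_2)\ge2\pi^2$. For a unit vector $\phi$ in the span of the first two eigenfunctions, put $\psi\coloneqq\sqrt W\phi$. With the unitary Fourier transform $\mathcal F$,
$$
1-\lambda_2\ge\int(1-W)\phi^2+\int(1-e^{-\xi^2/2})\,|\mathcal F\psi(\xi)|^2\dd\xi .
$$
Suppose that $R^2(1-\lambda_2)$ has a finite limit $E$ along some sequence. Then the functions $\sqrt R\,\psi(R\,\cdot)$ have norms tending to $1$, mass outside $[0,1]$ tending to $0$, and tight Fourier transforms. So they are precompact in $L^2$. In the limit we obtain a two-dimensional subspace of the Sobolev space $H^1_0(0,1)$ on which $\frac12\|\psi'\|^2\le E\|\psi\|^2$. Hence $E\ge2\pi^2$.

Next we construct an approximate eigenfunction. Put $\sigma\coloneqq\pi/(R+2c_0)$ and
$$
v(x)\coloneqq\frac{g(x)}{c_1}\cdot\frac{\sin\sigma(x+c_0)}{\sigma(x+c_0)}\quad\text{for }x\le R/2,\qquad v(R-x)\coloneqq v(x).
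$$
Consider the error $p*(Wv)-e^{-\sigma^2/2}v$. For $x\le\log^2R$ we compare $v$ with $g/c_1$ and use $g=p*(wg)$. The error there is $O\big(R^{-2}(1+|x|)^3\min(1,e^{\beta x})\big)$. For $\log^2R\le x\le R/2$ we compare $v$ with $\sigma^{-1}\sin\sigma(x+c_0)$, an exact eigenfunction of convolution with $p$. By Lemma~\ref{l.wall}, the error there is smaller than any power of $1/R$. Thus $\phi\coloneqq\sqrt Wv$ satisfies
$$
K\phi-e^{-\sigma^2/2}\phi=O(R^{-2}\log^7R)\ \text{ in $L^2$ and in $L^\infty$},\qquad\|\phi\|_2^2\sim\frac{R^3}{2\pi^2}.
$$
So $K$ has an eigenvalue within $O(R^{-7/2}\log^7R)$ of $e^{-\sigma^2/2}$. By the bound on $\lambda_2$, it is $\lambda$.

Let $\phi^\perp$ be the component of $\phi$ orthogonal to the top eigenfunction. The spectral gap has order at least $R^{-2}$, so $\|\phi^\perp\|_2=O(\log^7R)$. Also $\|(K-\lambda)\phi^\perp\|_\infty=O(R^{-2}\log^7R)$. The operator $K$ is a contraction of $L^\infty$, and $\|K^m\|_{L^2\to L^\infty}\le Cm^{-1/4}$. Comparing $K^m\phi^\perp$ with $\lambda^m\phi^\perp$ for $m=\lfloor R\rfloor$, we get $\|\phi^\perp\|_\infty\to0$. The eigenvalues other than $\lambda$ contribute $O(R\lambda_2^{k-2})$ to the trace and to the kernel of $K^k$. This is exponentially small in $R$ compared with $\lambda^k$, and (a) follows.

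For (b), the Gaussian walk satisfies $\E[g(x_m)\prod_{i=1}^mw(x_i)]=g(x_0)$. Both factors increase with the steps of the walk. By Harris' inequality,
$$
\E\prod_{i=1}^mw(x_i)\le\frac{g(x_0)}{\E g(x_m)}\le\frac{C(1+x_0)}{\sqrt m}\qquad(x_0\ge0),
$$
and the left side is smaller for $x_0<0$ than for $x_0=0$. Cutting the walk into thirds as in Lemma~\ref{l.kernel} gives (b) for $k\le2R^2$. For larger $k$, take $m=\lfloor R^2\rfloor$ and use
$s_k(x,x')\le\lambda^{k-2m}\big(s_{2m}(x,x)\,s_{2m}(x',x')\big)^{1/2}$.
\end{proof}

\subsection{The two masses of a profile}

We use two measures on profiles with $x_0=0$. The measure $\Lambda_k^\circ$ is carried by \emph{loops}, which have $x_k=x_0$, and has density $e^{\epsilon k}\prod p(x_i-x_{i-1})$ in the variables $x_1,\dots,x_{k-1}$. The measure $\Lambda_{k,z}$ is carried by profiles with $x_k=H-z$, and has density $Le^{\epsilon k}\prod p(x_i-x_{i-1})$. Write $x'_i\coloneqq H-x_i$ and
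$$
M\coloneqq\sum_ie^{-\beta x_i}V_i,\qquad M'\coloneqq\sum_ie^{-\beta x'_i}V'_i,\qquad\|x\|\coloneqq\sum_i\big(e^{-\beta x_i/2}+e^{-\beta x'_i/2}\big),
$$
where the $V_i,V'_i$ are independent copies of $V$. The sums are over $0\le i\le k$, with $i=0$ omitted for loops. The product $MM'$ is invariant under translations of the profile.

A profile is \emph{$B$-regular} if $\|x\|\le B$. For a loop we only ask this of some translate. If $\|x\|\le B$, then subadditivity of fractional powers gives
\begin{equation}\label{e.fractional}
\E M^{1/2}\le CB,\qquad\E\Big(\sum_{x_i>r}e^{-\beta x_i}V_i\Big)^{3/4}\le CBe^{-\beta r/4},
\end{equation}
and likewise for $M'$.

Let $\gamma_t(\mathrm du)\coloneqq u^{t-1}\dd u/\Gamma(t)$ on $(0,\infty)$. Its Laplace transform is $\theta^{-t}$. For a function $\Theta\ge0$ put
$$
\cK_t\Theta(m)\coloneqq\iint\Theta\big((1+u)(m+u')\big)\,\gamma_t(\mathrm du)\gamma_t(\mathrm du').
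$$
Let $c_2\coloneqq2\beta c_0$ and $c_3\coloneqq\beta^3/(2c_1^2)$.

\begin{proposition}\label{p.masses}
For fixed $B$, the $B$-regular profiles have bounded measure under $\Lambda_k^\circ$ and $\Lambda_{k,z}$, as long as $y$, $z$ and $\log(k/L)$ stay bounded.

Suppose that $k/L\to t\in(0,\infty)$, and let $\Theta\colon[0,\infty)\to[0,1]$ be continuous. Integrate $\E\Theta(MM')$ over the $B$-regular profiles, and take the upper or the lower limit in $n$. As $B\to\infty$, the result increases to
\begin{align}
&\beta\,e^{t(c_2-y)}\,\Gamma(t)^{-2}\int_0^\infty m^{t-1}\Theta(m)\dd m&&\text{for }\Lambda_k^\circ,\label{e.loop}\\
&c_3\,e^{t(c_2-y)}\,\E\big[ZZ'\,\cK_t\Theta(e^{-\beta z}ZZ')\big]&&\text{for }\Lambda_{k,z}.\label{e.bridge}
\end{align}
These values may be infinite.
\end{proposition}

\begin{proof}
Let $\Lambda_k$ be the measure on loops with arbitrary $x_0$ obtained by integrating the translates of $\Lambda_k^\circ$ against Lebesgue measure. For $\theta,\theta'>0$,
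$$
\E e^{-\theta M-\theta'M'}=\prod_iW\big(x_i-\beta^{-1}\log\theta\big),\qquad\text{with }R=H-\beta^{-1}\log(\theta\theta').
$$
By \eqref{e.scales}, $e^{\epsilon k}\lambda(R)^k\to e^{t(c_2-y)}(\theta\theta')^{-t}$. By Lemma~\ref{l.spectral}(a), the integral of the displayed quantity against $\Lambda_k$ has the same limit. By the same lemma and \eqref{e.w}, its integral against $\Lambda_{k,z}$ tends to
$$
c_3\,e^{t(c_2-y)}(\theta\theta')^{-t}\;\E\big[Ze^{-\theta Z}\big]\;\E\big[Z'\exp(-\theta'e^{-\beta z}Z')\big].
$$
By the continuity theorem for Laplace transforms, the measures induced on $(M,M')\in[0,\infty)^2$ converge vaguely. For $\Lambda_k$ the limit is $e^{t(c_2-y)}\gamma_t\otimes\gamma_t$. For $\Lambda_{k,z}$ it is the same measure translated by $(Z,e^{-\beta z}Z')$ and averaged with weight $c_3ZZ'$. The integral of $\Theta(MM')$ against the latter is \eqref{e.bridge}, by the substitution $(u,u')\mapsto(Zu,u'/Z)$.

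To pass from $\Lambda_k$ to $\Lambda_k^\circ$, choose a continuous $\zeta\ge0$ with compact support in $(0,\infty)$ and $\int\zeta(e^{-\beta s})\dd s=1$. Integrating a translation-invariant quantity against $\Lambda_k^\circ$ is the same as integrating its product with $\zeta(M)$ against $\Lambda_k$. The integral of $\zeta(M)\Theta(MM')$ against the limit measure is \eqref{e.loop}.

It remains to compare $B$-regularity with boundedness of the masses. Take $\theta=\theta'=1$. If $\|x\|\le B$, then $\prod W(x_i)\ge1/C_B$ by Lemma~\ref{l.wall}, and the same holds for translates of $x$ by at most $1$. Together with Lemma~\ref{l.spectral}(b), this proves the first assertion. By \eqref{e.fractional} the masses are tight on these profiles (for loops, their product is). So the upper limits do not exceed \eqref{e.loop} and \eqref{e.bridge}.

Conversely, split a profile at time $i$, apply Lemma~\ref{l.spectral}(b), and sum over $i$. We have $\int(e^{-\beta x/2}+e^{-\beta(H-x)/2})W(x)\delta(x)^2\dd x\le C$ and
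\begin{equation}\label{e.convolution}
\sum_{0<i<k}\min(i,H^2)^{-3/2}\min(k-i,H^2)^{-3/2}\le C_t/L .
\end{equation}
It follows that $\|x\|\prod W(x_i)$ has bounded integral against $\Lambda_k$ and $\Lambda_{k,z}$. Hence the profiles with $\|x\|>B$ contribute $O(1/B)$ to the measure of any compact set of pairs $(M,M')$. This gives the lower limits.
\end{proof}

\section{A criterion for optimality}\label{s.plant}

\subsection{Statement of the criterion}

Let $\gamma$ be a path, or a cycle of zero gain, with nodes $\gamma_i$ and profile $x$. A \emph{shortcut} is a walk from $\gamma_i$ to $\gamma_j$, for any $i$ and $j$, that uses no arc of $\gamma$ and gains more than $x_i-x_j$. Say that $\gamma$ is \emph{unbeaten} if it has no shortcut and every cycle that avoids its arcs has nonpositive gain.

A cycle of zero gain is optimal if and only if it is unbeaten. A path attains the value of $D$ between its ends if and only if it is unbeaten. Indeed, a shortcut either improves $\gamma$ or forms a closed walk of positive gain with a segment of $\gamma$. For the converse, cut any competing walk at its visits to $\gamma$.

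Given a profile $x$, choose a walk of the same length uniformly at random (a closed walk, if $x$ is a loop). Let $\Pi(x)$ be the probability that it is a path, respectively a cycle, and is unbeaten when its profile is declared to be $x$. By \eqref{e.tilt}, for independent uniform nodes $I,J$,
\begin{equation}\label{e.exactpath}
\P\big(D(I,J)\in\mathrm dz,\ \text{best path has profile in }\mathrm dx\big)=\frac{2^{1-n}e^{b(H-z)}}L\,\Pi(x)\,\Lambda_{k,z}(\mathrm dx)\dd z ,
\end{equation}
where $k$ is the length of $x$. For a cycle, we use as coordinates its mean weight $b$ and its profile for that value of $b$. The Jacobian is $k$, which cancels the number of choices of the initial node. Since $\mathrm db=\mathrm dy/(\beta L)$,
\begin{equation}\label{e.exactcycle}
\P\big(Y_n\in\mathrm dy,\ \text{optimal cycle has profile in }\mathrm dx\big)=\frac1{\beta L}\,\Pi(x)\,\Lambda^\circ_k(\mathrm dx)\dd y ,
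\end{equation}
where the initial node of the optimal cycle is chosen at random.

\begin{lemma}[Optimality criterion]\label{l.criterion}
Consider a sequence settled at $y$ with limit $\Psi$, and fix $B$. Then
$$
\Pi(x)-\E\,\Psi(MM')\to0
$$
uniformly over the $B$-regular profiles with $L/B\le k\le BL$ that are loops, or have $x_0=0$ and $|x_k-H|\le B$.
\end{lemma}

\begin{proof}
After a translation we may assume that $\|x\|\le B$. Then all $x_i$ and $x'_i$ are at least $-C_B$. We keep independent Gaussian weights on all of $G_n$; being unbeaten does not involve those on $\gamma$.

Consider the ends of the arcs outside $\gamma$ that leave a node of $\gamma$, regarded as sources, and the origins of those that enter a node of $\gamma$, regarded as sinks. Except at the ends of a path, each is a subword of $\gamma$ with its last, respectively first, symbol flipped. The flip prevents a marker from recurring at its own position, and a recurrence at any other given position has probability $O(2^{-\ell})$. So with probability $1-o(1)$, the walk $\gamma$ is a path or a cycle, these sources and sinks are separated, and none of their markers occurs in $\gamma$. In particular every shortcut has length at least $n-\ell$.

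Fix a large $r$. For each $i$ with $x_i\le r$, let $I_i$ be the end of the arc outside $\gamma$ that leaves $\gamma_i$, and let $X_i$ be the gain of this arc. For each $j$ with $x'_j\le r$, define $J_j$ and $X'_j$ in the mirror way. The number of these indices is at most $Be^{\beta r/2}$. Let $\cE$ be the event that no cycle has positive gain and
$$
X_i+D(I_i,J_j)+X'_j\le x_i+x'_j\qquad\text{for all such }i,j .
$$
By Lemma~\ref{l.move} and \eqref{e.settled}, $\P(\cE)=\E\Psi(M_rM'_r)+o(1)$, where $M_r$ and $M'_r$ are the masses restricted to these indices. By \eqref{e.fractional} and the uniform continuity of $\Psi$, this is uniformly close to $\E\Psi(MM')$ when $r$ is large. It remains to compare $\cE$ with the event that $\gamma$ is unbeaten.

Suppose first that $\cE$ fails. With probability $1-o(1)$, every cycle of positive gain has length at most $n^4$, by Lemmas~\ref{l.tame} and~\ref{l.first}(\ref{i.cycle}). Since $\gamma$ is independent of the weights and each of its arcs is uniformly distributed, it misses a chosen such cycle with probability $1-o(1)$. Next, each arc of a walk $I_iuJ_j$ with $|u|\ge n$ contains a marker or $\ell$ consecutive symbols of $u$. So all but a proportion $o(1)$ of these walks avoid the arcs of $\gamma$, for each length up to $n^4$. The variables $X_i,X'_j$ are tight, so $(*)$ shows that a path violating one of the inequalities yields a shortcut, with probability $1-o(1)$. Thus the probability that $\cE$ fails and $\gamma$ is unbeaten is $o(1)$.

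Suppose now that $\cE$ holds and $\gamma$ is beaten. Then some path from $\gamma_i$ to $\gamma_j$ is a shortcut, with $x_i>r$ or $x'_j>r$. Let $\eta>0$. By Lemma~\ref{l.tame}, Lemma~\ref{l.first}(\ref{i.node}) and $\|x\|\le B$, there is $A$, independent of $r$, such that with probability at least $1-\eta$:
\begin{itemize}
\item the event $\cT_A$ holds;
\item for all $i$, no trail from $\gamma_i$ gains more than $x_i+A$;
\item for all $j$, no trail into $\gamma_j$ gains more than $x'_j+A$.
\end{itemize}
The profile of the shortcut, started at $x_i$, is then $A$-tame and ends at depth less than $H-x'_j$. By Lemma~\ref{l.first}(\ref{i.path},\ref{i.short}), such a shortcut exists with probability at most
$$
o(1)+C_A\sum_{\max(x_i,x'_j)>r}e^{-3\beta(x_i+x'_j)/4}\le o(1)+C_{A,B}\,e^{-\beta r/4}.
$$
Let $n\to\infty$, then $r\to\infty$, and then $\eta\to0$.
\end{proof}

\subsection{Optimal walks are regular}

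\begin{lemma}\label{l.regular}
Let $\Delta$ be a bounded interval and $\eta>0$. There is $B$ such that, for large $n$, the profiles that are not $B$-regular or have $k\notin[L/B,BL]$ contribute at most $\eta$ to \eqref{e.exactpath} for $z\in\Delta$, and at most $\eta$ to \eqref{e.exactcycle} for $y\in\Delta$.
\end{lemma}

\begin{proof}
In \eqref{e.exactpath}, Corollary~\ref{c.tame} and Lemma~\ref{l.first}(\ref{i.short}) allow us to consider only $A$-tame profiles with $k\ge2n$. In \eqref{e.exactcycle} we take $y_0\le\inf\Delta$. Lemma~\ref{l.tame} then allows us to consider only loops that are $A$-tame when started from their shallowest point at depth $0$.

Now bound $\Pi$ by $1$ and use Lemma~\ref{l.kernel}. The length $k$ contributes at most $C_Ar_k$ in the first case, and at most $C_Akr_k/L$ in the second. So we can restrict $k$ to $[L/B_1,B_1L]$ for some $B_1$. For these lengths, split the profile at time $i$, apply Lemma~\ref{l.kernel} to both parts, and use \eqref{e.convolution}. This shows that the integral of $\|x\|$ is at most $C_{A,B_1}/L$ for each $k$. Markov's inequality finishes the proof.
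\end{proof}

\section{Proof of the limit theorems}\label{s.proof}

\subsection{The closed equation}

Put $c_4\coloneqq2c_3/\beta$, and define $\kappa$ by $c_4e^{-c_2}=e^{1-\kappa}$.

\begin{proposition}\label{p.equation}
Consider a sequence settled at $y$ with limit $\Psi$, and put
\begin{equation}\label{e.rho}
\rho(t)\coloneqq e^{t(c_2-y)}\,\Gamma(t)^{-2}\int_0^\infty m^{t-1}\Psi(m)\dd m,\qquad Q(s)\coloneqq\int_s^\infty\rho(t)\dd t .
\end{equation}
These functions are finite, they determine $\Psi$, and
\begin{equation}\label{e.delay}
\rho(s)=s\,e^{y-\kappa+1}Q(s+1)\quad(s>0),\qquad\Psi(0)=e^{y-\kappa+1}Q(1).
\end{equation}
\end{proposition}

\begin{proof}
We compute the limit law of $D(I,J)$ on $\R$ in two ways. By \eqref{e.settled}, its density at $z$ is $\beta\,\E h_1(e^{-\beta z}ZZ')$, where $h_1(m)\coloneqq-m\,\mathrm d\Psi/\mathrm dm$.

On the other hand, sum \eqref{e.exactpath} over $k$ and integrate it over a bounded interval of $z$. Note that $2^{1-n}e^{b(H-z)}\to2e^{-\beta z}$. Lemma~\ref{l.regular} restricts us to $B$-regular profiles with $k/L\in[1/B,B]$. On these, Lemma~\ref{l.criterion} replaces $\Pi$ by $\E\Psi(MM')$. The resulting integrals are uniformly bounded, so we may apply Proposition~\ref{p.masses}, with Fatou's lemma for the upper and lower limits, and then let $B\to\infty$. We find that the density is also $\beta\,\E h_2(e^{-\beta z}ZZ')$, where
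$$
h_2(m)\coloneqq c_4\,m\int_0^\infty e^{t(c_2-y)}\,\cK_t\Psi(m)\dd t .
$$
Both $h_1$ and $h_2$ are nonnegative, hence integrable as functions of $\log m$. The characteristic function of $\log ZZ'$ is analytic near the real axis, so its zeros are isolated. Taking Fourier transforms gives $h_1=h_2$ almost everywhere.

The measure $\tau$ in \eqref{e.Psi} has no atom at $0$, since otherwise $h_2\equiv\infty$. Put $N(s)\coloneqq\int\chi^{-s}\tau(\mathrm d\chi)\in[0,\infty]$, so that $\rho(t)=e^{t(c_2-y)}N(t)/\Gamma(t)$. For $\Theta(m)=e^{-m\chi}$ and $s>0$, the Gamma and Beta integrals give
$$
\int_0^\infty m^{s-1}\cK_t\Theta(m)\dd m=\Gamma(s)\chi^{-s-t}\int(1+u)^{-s-t}\gamma_t(\mathrm du)=\frac{\Gamma(s)^2}{\Gamma(s+t)}\,\chi^{-s-t}.
$$
Integrating $h_1=h_2$ against $m^{s-2}\dd m$, we obtain
$$
\frac{N(s-1)}{\Gamma(s)}=c_4\int_0^\infty e^{t(c_2-y)}\frac{N(s+t)}{\Gamma(s+t)}\dd t=c_4\,e^{s(y-c_2)}\,Q(s).
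$$
The case $s=1$ is the second identity in \eqref{e.delay}, and shows that $Q(1)<\infty$. Replacing $s$ by $s+1$ gives the first identity, and with it the finiteness of $\rho$, $Q$ and $N$ on $[0,\infty)$. The finite Mellin transform $N$ determines $\tau$.
\end{proof}

\subsection{Solving the equation}

\begin{lemma}\label{l.unique}
Let $a>0$. Any two positive solutions of $\frac{\mathrm dQ}{\mathrm ds}=-as\,Q(s+1)$ on $[0,\infty)$ are proportional.
\end{lemma}

\begin{proof}
Let $Q_1,Q_2$ be the solutions. Put $Q\coloneqq Q_1+Q_2$ and $\phi\coloneqq Q_1/Q\in[0,1]$. For an integer $j\ge0$ and $s\in[j,j+1]$,
$$
Q(s)\phi(s)=Q(j+1)\phi(j+1)+\int_s^{j+1}au\,Q(u+1)\,\phi(u+1)\dd u .
$$
The same identity holds with $\phi$ replaced by $1$. So $\phi(s)$ is an average of values of $\phi$ on $[j+1,j+2]$. Since $Q$ decreases, the weight of $\phi(j+1)$ in this average is at least $\eta_j\coloneqq1/(1+a(j+1))$. The oscillation of $\phi$ on $[j,j+1]$ is therefore at most $1-\eta_j$ times its oscillation on $[j+1,j+2]$. As $\sum\eta_j=\infty$ and $\phi$ is bounded, $\phi$ is constant.
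\end{proof}

Let $Y$ have the Landau law, $\E e^{-\theta Y}=\theta^\theta$. Its distribution function $F$ is smooth and positive on $\R$. Define
$$
\rho_y(t)\coloneqq\frac{e^{-t(y+1)}}{\Gamma(t)}\,\E(y-Y)_+^t,\qquad Q_y(s)\coloneqq\int_s^\infty\rho_y(t)\dd t .
$$
A Gamma integral, followed by integration in $t$, gives for $\theta>-t$
$$
\int_\R e^{-\theta y}\rho_y(t)\dd y=t\,e^{-t}(\theta+t)^{\theta-1},\qquad\int_\R e^{-\theta y}Q_y(t)\dd y=e^{-t}(\theta+t)^\theta .
$$
So $\rho_y(t)$ is the density of the pair $(Y,T)$ in \eqref{e.law}. Comparing Laplace transforms in $y$, and using continuity in $s$, we see that for almost every $y$
\begin{equation}\label{e.explicit}
\rho_y(s)=s\,e^{y+1}Q_y(s+1)\ \ (s>0),\qquad F(y)=e^{y+1}Q_y(1),\qquad\frac{\mathrm dF}{\mathrm dy}=Q_y(0).
\end{equation}
By Lemma~\ref{l.unique}, for almost every $y$ the function in \eqref{e.rho} must be
\begin{equation}\label{e.solution}
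\rho(t)=\frac{\Psi(0)}{F(y-\kappa)}\,\rho_{y-\kappa}(t).
\end{equation}
This is also true when $\Psi(0)=0$, for then both sides vanish.

\subsection{Conclusion}

For $n>2k$, the cycles of $G_n$ of length at most $k$ correspond to the periodic measures of period at most $k$, and they are pairwise disjoint. Their mean weights are thus independent centered Gaussians $\Gamma_\nu$ with variances $1/\per\nu$. For every $n$, the expected number of longer cycles with mean weight at least $\beta$ is at most
\begin{equation}\label{e.tail}
\sum_{j>k}\frac{2^j}j\big(1-\Phi(\beta\sqrt j)\big)\le C\sum_{j>k}j^{-3/2}.
\end{equation}
The same bound shows that $q>0$.

\begin{proof}[Proof of Theorem~\ref{t.law}]
By Helly's theorem, it suffices to treat a sequence along which $\P(Y_n\le y)$ converges for every $y$. Call the limit $a(y)$. Let $q_k$ be the product defining $q$, restricted to periods at most $k$. Then $\limsup\P(\ergsup f<\beta)\le q_k$. By Lemmas~\ref{l.tame} and~\ref{l.first}(\ref{i.cycle}) with $y_0=0$, for $y\ge0$,
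$$
a(y)\ge q_k-C/A-C_A\big(k^{-1/2}+(y+1)^{-1}\big).
$$
Let $y$ and $k$ tend to infinity, and then $A$. Since $b_n(y)<\beta$ for large $n$, we obtain
\begin{equation}\label{e.mass}
\lim_{y\to\infty}a(y)=q=\lim_n\P(\ergsup f<\beta).
\end{equation}

For almost every $y$, Proposition~\ref{p.equation} and \eqref{e.solution} show that all subsequences settled at $y$ have the same limit $\Psi$. By Proposition~\ref{p.settled}, the whole sequence is then settled at $y$. Let $\Delta$ be a bounded interval and $t\ge0$. Integrate \eqref{e.exactcycle} over $y\in\Delta$ and sum it over $k>tL$. Apply Lemma~\ref{l.regular}, Lemma~\ref{l.criterion} and Proposition~\ref{p.masses}, exactly as in the proof of Proposition~\ref{p.equation}. By \eqref{e.loop}, \eqref{e.rho} and \eqref{e.solution},
\begin{equation}\label{e.final}
\P\big(Y_n\in\Delta,\ \per\mu_f>tL\big)\to\int_\Delta\frac{a(y)}{F(y-\kappa)}\,Q_{y-\kappa}(t)\dd y .
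\end{equation}
Take $t=0$ and use \eqref{e.explicit}. We find that $a$ is locally absolutely continuous, and that $a(y)/F(y-\kappa)$ has zero derivative. By \eqref{e.mass} this ratio equals $q$. So the limit in \eqref{e.final} is $q\,\P(Y+\kappa\in\Delta,\,T>t)$. These limits exhaust the mass in \eqref{e.mass}, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.curvature}]
By \eqref{e.tail}, $\P(\ergsup f\ge\beta,\ \per\mu_f>tL)\to0$. So (b) follows from Theorem~\ref{t.law}.

For (a), take independent variables $\Gamma_\nu$ as above, indexed by all periodic measures. Then $\alpha(\mu)$ is the probability that $\Gamma_\mu$ exceeds $\beta$ and all the other $\Gamma_\nu$. It is positive because $q>0$. By \eqref{e.tail} and the Borel--Cantelli lemma, only finitely many $\Gamma_\nu$ exceed $\beta$, so $\sum\alpha(\mu)=1-q$. Discarding the periods above $k$ and using \eqref{e.tail} again, we get $\P(\mu_f=\mu,\ \ergsup f\ge\beta)\to\alpha(\mu)$. Finally, $\P(\mu_f=\mu,\ \ergsup f<\beta)\to0$ by Theorem~\ref{t.law}, because $T>0$ almost surely.
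\end{proof}

\section{Directions for future research}\label{s.questions}

We have treated only two symbols and Gaussian values, which is the case that describes the Euclidean geometry of $R_n$. The details of the model enter equation \eqref{e.delay} only through the constant $\kappa$. This suggests that the law \eqref{e.law} is shared by other subshifts of finite type and other distributions of the values. A proof would need a version of Lemma~\ref{l.spectral} for operators that are not self-adjoint. The constant $\kappa$ is given by the tail of the travelling wave $w$, and we do not know a closed form for it.

It would also be natural to add a fixed H\"older function to $f$. We expect that the long optimal orbits then equidistribute according to an equilibrium state of a multiple of that function.

Finally, external angles of vertices are only the first of the curvature measures of a polytope. The corresponding measure on the edges of $R_n$ describes how the optimal orbit jumps along a random line of functions, and we do not know its asymptotic distribution.

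\end{document}
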